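\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\pref}{p_{\rm ref}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Critical Pool Size for Self-Consuming Generative Models with Nonstationary Human Curation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-consuming generative model is retrained on the samples that a noisy curator picks from pools of $K$ of its own outputs, mixed with a fraction $\alpha$ of reference data. \citet{zhao2025} proved convergence for $\alpha>1-1/K$ and for $K=\infty$. They asked how far a large finite pool protects the loop against preference noise whose law depends on the output. We show that on $N$ possible outputs the critical pool size is $3N^2/\pi^2+O(1)$. Above it, the unique fixed point is locally attracting for every noise field, every positive reference and every $\alpha>0$. Below it, for small $\alpha$, some noise field prevents convergence from almost every initial model. One extra output extends this example to every $\alpha<1-1/K$. The local guarantee cannot be made global: for every $K\ge3$ there is an example on five outputs in which the model, started at the reference, concentrates on three different outputs in turn forever.
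\end{abstract}

\tableofcontents

\section{Introduction}

Generative models are increasingly trained on outputs of earlier models that people have chosen to keep. \citet{ferbach2024} modeled this as a loop in which a Plackett--Luce curator selects one of $K$ candidates. \citet{zhao2025} gave each candidate its own independent preference noise. The noise is called \emph{stationary} when its law is the same for all outputs, and \emph{nonstationary} when the law is arbitrary. Nonstationary noise allows some outputs to divide raters more than others.

Their guarantees for finite and infinite pools are far apart. For finite $K$ they assume stationary noise, and the reference weight $\alpha$ must be zero or exceed $1-1/K$. For $K=\infty$ they allow nonstationary noise, and on a finite output space every $\alpha$ works. Their discussion asks for thresholds or counterexamples under nonstationary noise. It also suggests that larger pools are more resilient to such noise, and asks for the precise dependence on $K$.

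\paragraph{This paper}
We find how large a pool must be before no noise field can destabilize the fixed point. The answer is quadratic in the number $N$ of outputs, and we determine it up to an additive constant. The reason is geometric. An eigenvector of the update traces a closed planar curve, and instability requires $N$ points to approximate that curve with relative mean squared error below $1/(K-1)$. The least possible error is $\pi^2/(3N^2)+O(N^{-4})$, and a regular polygon achieves this value. We then show that global convergence has no such threshold.

Later work on curated retraining has changed the model in other directions. \citet{falahati2026} draw one reward function for the whole pool and work mainly in the large-pool limit. \citet{wei2026} let preferences evolve; their contraction condition is free of $K$ but deteriorates exponentially with the reward range. Oscillation under cyclic preferences is itself well known. It occurs for pairwise competition among three types \citep{zakharevich1978} and for iterated preference optimization \citep{chen2026}. The closest precedents are \citet{goschin2011}, who showed that tournament selection with noisy fitness can oscillate, and \citet{grilli2017}, who showed that contests with more than two participants stabilize a continuous-time competition model. To our knowledge, no earlier work relates the pool size to the number of outputs needed for instability.

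\subsection*{Main Contributions}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{A lower bound on the pool size.} For $3\le K\le 3N^2/\pi^2$ we construct noise under which almost every trajectory fails to converge (Theorem~\ref{thm:lower}). The heterogeneity-averaged utility, which determines the infinite-pool dynamics, can be prescribed arbitrarily.
\item \textbf{A matching upper bound.} For $K\ge 3N^2/\pi^2+C_0$, with $C_0$ an absolute constant, the fixed point is linearly stable for every noise field and every $\alpha>0$ (Theorem~\ref{thm:upper}). The same threshold governs its robustness to reward perturbations (Theorem~\ref{thm:reward}).
\item \textbf{Five outputs defeat every pool size.} For each $K\ge3$, a loop on five outputs can oscillate forever with nearly maximal amplitude (Theorem~\ref{thm:five}). For large $K$ it does so although its only fixed point is locally attracting.
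\end{itemize}

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:dynamics} rewrites it in terms of ranks. Sections~\ref{sec:convergence} and~\ref{sec:stability} state the results, which Table~\ref{tab:compare} summarizes. All proofs are in the appendices.

\begin{table}[htbp]
\centering\small
\caption{Comparison with prior results, on $N$ outputs.}\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Range & Conclusion & Source\\
\midrule
$\alpha>1-1/K$ & global convergence & \citet{zhao2025}\\
$K=\infty$ & global convergence & \citet{zhao2025}\\
$3\le K\le3N^2/\pi^2$, small $\alpha\ge0$ & almost every start can fail & Theorem~\ref{thm:lower}\\
$K\ge3N^2/\pi^2+C_0$, $\alpha>0$ & local convergence for all noise & Theorem~\ref{thm:upper}\\
$K\ge3$, $N=5$, small $\alpha>0$ & the start $p_0=\pref$ can fail & Theorem~\ref{thm:five}\\
\bottomrule
\end{tabular}
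\end{table}

\section{Model Setup}\label{sec:setup}

Let $\X$ be a finite set of outputs and $\Prob$ its probability simplex. Fix a reward $r:\X\to\mathbb R$ and a real random field $\varepsilon$ on $\X$. In round $t$, candidates $X_1,\dots,X_K$ are drawn independently from $p_t$. Candidate $k$ receives an independent copy $\varepsilon_k$ of the field and is selected with probability proportional to $e^{r(X_k)+\varepsilon_k(X_k)}$. Maximum-likelihood retraining with weight $\alpha\in[0,1)$ on a reference $\pref\in\Prob$ gives
\begin{equation}\label{eq:T}
p_{t+1}=Tp_t,\qquad Tp(x)=\alpha\pref(x)+(1-\alpha)\,p(x)H_p(x),
\end{equation}
where
\begin{equation}\label{eq:H}
H_p(x)=\E\Bigl[\frac{K\,e^{r(x)+\varepsilon(x)}}{e^{r(x)+\varepsilon(x)}+\sum_{k=1}^{K-1}e^{r(X_k)+\varepsilon_k(X_k)}}\Bigr],\qquad X_k\overset{\rm i.i.d.}{\sim}p.
\end{equation}
These are Regimes (i) and (iii) of \citet{zhao2025}, under their nonstationary Setting~1. The heterogeneity-averaged utility is $Q(x)=\E e^{r(x)+\varepsilon(x)}$, and the infinite-pool kernel is $Q(x)/\E_pQ$.

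The same recursion governs class probabilities on a general output space, whenever the law of $r(x)+\varepsilon(x)$ is constant on each of finitely many classes. So $N$ can also be read as the number of kinds of output that raters treat differently.

\subsection{Notations}
Throughout, $K\ge3$, and we write
\[
n=K-1,\qquad \beta=1-\alpha,\qquad g(v)=v^K .
\]
A distribution is \emph{positive} if it has full support, and $\delta_x$ is the point mass at $x$. ``Almost every'' refers to Lebesgue measure on $\Prob$. The derivative $DT$ acts on vectors with coordinate sum zero. A fixed point is \emph{linearly stable} if $DT$ has spectral radius less than one there, and \emph{linearly unstable} if the spectral radius exceeds one. An \emph{equilibrium} is a fixed point $p$ with $\beta H_p(x)\le1$ for all $x$. Every positive fixed point is an equilibrium.

\section{Population-Level Retraining Dynamics in Rank Coordinates}\label{sec:dynamics}

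\subsection{Rank models}
A \emph{rank model} is a family $(F_x)_{x\in\X}$ of continuous distribution functions, with the kernel
\begin{equation}\label{eq:rank}
H_p(x)=\int g'(F_p)\,dF_x,\qquad F_p=\sum_xp(x)F_x .
\end{equation}
It describes a curator who gives each candidate $x$ an independent score with law $F_x$ and keeps the highest. The kernel is a homogeneous polynomial of degree $n$ in $p$, and it defines a map $T$ by \eqref{eq:T}.

\begin{lemma}\label{lem:rank}
Every kernel \eqref{eq:H} is the kernel of a rank model. Conversely, fix a rank model supported on $[0,1]$, a reward $r$, and a function $Q:\X\to(0,\infty)$. Then there are bounded noise fields with utility $Q$ whose kernels \eqref{eq:H} converge to \eqref{eq:rank} coefficientwise.
\end{lemma}

Independence of the scores makes $H$ a stable game in the sense of \citet{hofbauer2009}. This gives uniqueness of the fixed point without any contraction.

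\begin{lemma}\label{lem:mono}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $F\ne G$ be continuous distribution functions and $F_s=(1-s)F+sG$. For $0<s<1$,
\[
\frac{d}{ds}\int g'(F_s)\,d(G-F)=-\frac12\int g'''(F_s)(G-F)^2\,dF_s<0 .
\]
\item In a rank model, any two equilibria $p,\tilde p$ satisfy $F_p=F_{\tilde p}$.
\item If $\alpha>0$ and $\pref$ is positive, then $T$ has exactly one fixed point.
\end{enumerate}
\end{lemma}

\subsection{Linearization at a fixed point}
Let $p_*$ be a positive fixed point of a rank model. Define $\Pi_x$ on $[0,1]$ by $\Pi_x(F_{p_*}(u))=p_*(x)F_x(u)$ and continuity. These functions are nondecreasing and sum to $v$, so they are Lipschitz. Let $(X,V)$ have the law
\[
\mathbb P(X=x,\ V\in dv)=g'(v)\,\Pi_x'(v)\,dv .
\]
Thus $X$ is the curated output under $p_*$, and $V$ is the quantile of its score. We write a complex tangent vector as $p_*y$, where $\sum_xp_*(x)y(x)=0$, and set
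\begin{equation}\label{eq:Z}
Y(v)=\sum_xy(x)\Pi_x(v),\qquad Z(v)=\frac{nY(v)}{v}.
\end{equation}
Inside expectations, $y$ means $y(X)$ and $Z$ means $Z(V)$.

\begin{lemma}\label{lem:linear}
Put $h(x)=\beta H_{p_*}(x)=1-\alpha\pref(x)/p_*(x)$. In the coordinate $y$, the derivative $DT(p_*)$ is
\begin{equation}\label{eq:J}
(Jy)(x)=h(x)\bigl(y(x)+\E[Z\mid X=x]\bigr).
\end{equation}
Identify $\mathbb C$ with $\mathbb R^2$. Every $\Phi\in C^1(\mathbb R^2)$ with $\Phi(0)=0$ satisfies
\begin{equation}\label{eq:stein}
\E\bigl[K\Phi(Z)+\nabla\Phi(Z)\cdot(ny-Z)\bigr]=0 .
\end{equation}
In particular,
\begin{equation}\label{eq:energy}
2\re\E[\bar yZ]=-\frac{n-1}{n}\,\E|Z|^2,\qquad\text{that is,}\qquad \E|y+Z|^2=\E|y|^2+\frac1n\E|Z|^2 .
\end{equation}
\end{lemma}

As $n\to\infty$, identity \eqref{eq:energy} becomes a form of the hazard-rate isometry of \citet{efron1990}. For a finite pool, selection expands a perturbation by $\E|Z|^2/n$. Forgetting the winner's score, which is the conditional expectation in \eqref{eq:J}, then contracts it. The critical pool size is where these two effects balance in the worst case.

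\section{Convergence Analysis}\label{sec:convergence}

\subsection{Nonconvergence below the threshold}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge4$ and
\begin{equation}\label{eq:cot}
3\le K<2+3\cot^2(\pi/N).
\end{equation}
In both parts below, the reward $r$ and the utility $Q>0$ may be prescribed arbitrarily.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On $N$ outputs there are a bounded noise field and $\alpha_0>0$ such that, for every $\alpha\in[0,\alpha_0]$ and every $\pref$, the sequence $(p_t)$ fails to converge for almost every $p_0$.
\item For every $\alpha\in(0,1-1/K)$ there are, on $N+1$ outputs, a bounded noise field and a positive $\pref$ such that $(p_t)$ fails to converge for almost every $p_0$.
\end{enumerate}
In both cases every equilibrium is positive and linearly unstable, and $DT$ is invertible there.
\end{theorem}

Since $2+3\cot^2s=3/\sin^2s-1>3/s^2$ for $0<s<\pi$, condition \eqref{eq:cot} holds whenever $3\le K\le3N^2/\pi^2$. For example, ten outputs suffice for every pool size from $3$ to $30$. The construction divides the score axis into many short intervals and assigns them to the outputs cyclically. The curve $Z$ of the unstable eigenvector then winds around a regular $N$-gon.

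\begin{remark}
Part (a) with $\alpha=0$ shows that stationarity cannot be dropped from the finite-pool part of Theorem~4.3 in \citet{zhao2025}. They suggest $\sup Q/\inf Q$ as a measure of harmful heterogeneity. No bound on that ratio ensures convergence, since $Q$ may be constant. Their Theorem~4.6, for $\alpha>1-1/K$, does hold for nonstationary noise, because coupling two pools candidate by candidate gives $\TV(Tp,T\tilde p)\le\beta K\,\TV(p,\tilde p)$. By part (b), the constant $1-1/K$ in that extension cannot be lowered.
\end{remark}

\subsection{Local convergence above the threshold}

The next lemma is the main estimate. It says that no choice of score laws does appreciably better than the regular polygon.

\begin{lemma}\label{lem:polygon}
There is an absolute constant $C_1$ with the following property. In the setting of \eqref{eq:Z}, if $y$ takes at most $N$ values, then for every nonzero $\mu\in\mathbb C$,
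\[
\E|Z|^2\le\Bigl(\frac{3N^2}{\pi^2}+C_1\Bigr)\,\E|Z-\mu y|^2 .
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $|\X|=N$ and $K\ge3N^2/\pi^2+C_0$, where $C_0=C_1+1$. For every reward, every noise field, every positive $\pref$ and every $\alpha\in(0,1)$, the unique fixed point $p_*$ is linearly stable. In particular, $p_t\to p_*$ geometrically for all $p_0$ in a neighborhood of $p_*$.
\end{theorem}

The theorem requires no moment condition on the noise and no lower bound on $\alpha$. Together with Theorem~\ref{thm:lower}(a), it gives the threshold.

\begin{corollary}[Critical pool size]
For $N\ge4$, let $K_*(N)$ be the largest $K$ for which some loop on $N$ outputs, with $\alpha>0$ and positive $\pref$, has a fixed point that is not linearly stable. Then
\[
\Bigl\lfloor\frac{3N^2}{\pi^2}\Bigr\rfloor\le K_*(N)<\frac{3N^2}{\pi^2}+C_0 .
\]
\end{corollary}

\subsection{Failure of global convergence at every pool size}

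For $K=\infty$ convergence is global \citep[Theorem~4.15]{zhao2025}. One might therefore expect global convergence for all noise fields once $K$ exceeds some function of $N$. No such function exists.

\begin{theorem}[Five outputs]\label{thm:five}
Let $\X=\{1,2,3,+,-\}$, $K\ge3$ and $\sigma>0$, and prescribe $r$ and $Q>0$. For every sufficiently small $\alpha>0$ there are a bounded noise field with utility $Q$ and a positive $\pref$ such that
\[
\limsup_{t\to\infty}p_t(x)\ge1-\sigma\qquad\text{for each }x\in\{1,2,3\},
\]
for every $p_0$ in a neighborhood of $\pref$.
\end{theorem}

The mechanism is as follows. Outputs $1$ and $3$ and the even mixture of $+$ and $-$ beat one another cyclically, in an almost neutral way. Output $2$ takes over briefly once per cycle. Apart from a smaller correction, it multiplies the weights of $+$ and $-$ by $(1+c)^{n}$ and $(1-c)^{n}$ per round, for a small $c$. The product of these factors is below one, so the pair recovers later than it otherwise would. This delay sustains the oscillation.

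\section{Stability under Reward Perturbations}\label{sec:stability}

Let $p_{t,\Delta r}$ be the trajectory under the reward $r+\Delta r$. \citet[Definition~5.1]{zhao2025} call a trajectory stable if $\sup_t\TV(p_{t,\Delta r},p_{t,0})\to0$ as $\|\Delta r\|_\infty\to0$. For finite pools they prove this when $\alpha>1-1/K$. At the fixed point, this property has the same critical pool size as linear stability.

\begin{theorem}\label{thm:reward}
Let $\alpha>0$, let $\pref$ be positive, and start all trajectories at the unperturbed fixed point $p_*$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under the hypotheses of Theorem~\ref{thm:upper}, $\sup_t\TV(p_{t,\Delta r},p_{t,0})=O(\|\Delta r\|_\infty)$, with a constant depending on the instance.
\item In the examples of Theorem~\ref{thm:lower}, $\limsup_{\|\Delta r\|_\infty\to0}\,\sup_t\TV(p_{t,\Delta r},p_{t,0})>0$.
\end{enumerate}
\end{theorem}

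\section{Discussion}

Larger pools do protect the loop against nonstationary noise, in a limited sense. About $0.304N^2$ candidates are necessary and sufficient to make the fixed point stable in the worst case. No finite number guarantees that the loop reaches it. Our examples are worst-case constructions: they use noise of large amplitude, and the oscillating outputs receive little reference mass. They leave the following questions.

\begin{itemize}
\item \textbf{The exact threshold.} We have not evaluated $C_0$, and the value our proof would give is large. Is \eqref{eq:cot} the exact condition for instability when $K\ge3$?
\item \textbf{Three or four outputs.} Does a large pool give global convergence, for all noise fields and all $\alpha>0$, on fewer than five outputs?
\item \textbf{Noise amplitude.} How fast must $\|\varepsilon\|_\infty$ grow with $K$ for either kind of failure to occur?
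\end{itemize}

\appendix

\section{Auxiliary Results for Retraining Dynamics}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Plackett--Luce selection is equivalent to adding independent standard Gumbel variables to the log-weights and keeping the largest \citep{yellott1977}. The resulting scores are independent across candidates. The score of output $x$ has a continuous distribution function $F_x$, and it beats $n$ rivals drawn from $p$ with probability $\int F_p^n\,dF_x$. This gives \eqref{eq:rank}.

For the converse, let $S_x\sim F_x$ and let $M$ be large. With probability $1-1/M$, set $r(x)+\varepsilon(x)=M(S_x-2)$. This event contributes at most $e^{-M}<Q(x)$ to $\E e^{r(x)+\varepsilon(x)}$. Otherwise, let $r(x)+\varepsilon(x)$ be the constant that makes this expectation equal to $Q(x)$. The noise is bounded. The score divided by $M$ converges in law to $S_x-2$ as $M\to\infty$. The limiting scores have no ties, so the winning probabilities in each fixed pool converge. The coefficients of the kernel are fixed linear combinations of these probabilities.
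\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
(a) The derivative is $\frac12\int g''(F_s)\,d\bigl((G-F)^2\bigr)$, and integration by parts gives the formula. If it vanished, then $G-F=0$ almost everywhere for $dF_s$, and hence for $dF$ and $dG$. Then $(G-F)^2(u)=2\int_{-\infty}^u(G-F)\,d(G-F)=0$ for all $u$, a contradiction.

(b) If $F_p\ne F_{\tilde p}$, part (a) gives
\[
\sum_x\bigl(p(x)-\tilde p(x)\bigr)\bigl(H_p(x)-H_{\tilde p}(x)\bigr)=\int\bigl(g'(F_p)-g'(F_{\tilde p})\bigr)\,d(F_p-F_{\tilde p})<0 .
\]
On the other hand, $p(1-\beta H_p)=\alpha\pref=\tilde p(1-\beta H_{\tilde p})$, with all factors nonnegative. So $p(x)>\tilde p(x)$ implies $H_p(x)\ge H_{\tilde p}(x)$, and symmetrically. Every term of the sum is therefore nonnegative, a contradiction.

(c) Brouwer's theorem gives a fixed point. All fixed points are positive, so by (b) they have the same kernel $H_p$. The identity $p=\alpha\pref/(1-\beta H_p)$ gives uniqueness.
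\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The perturbation $p_*y$ changes $F_{p_*}$ by $Y(F_{p_*})$. Differentiating \eqref{eq:T} and \eqref{eq:rank} gives
\[
p_*(x)(Jy)(x)=\beta p_*(x)H_{p_*}(x)y(x)+\beta\int_0^1g''Y\,\Pi_x'\,dv .
\]
Since $g''Y=g'Z$ and $\mathbb P(X=x)=p_*(x)H_{p_*}(x)>0$, this is \eqref{eq:J}.

The function $Z$ is bounded and locally Lipschitz on $(0,1]$, and $Z(1)=0$. Almost everywhere, $vZ'=nY'-Z$ and $Y'(v)=\E[y\mid V=v]$. Integrating the derivative of $v^K\Phi(Z(v))$ over $(0,1)$ gives \eqref{eq:stein}. The choice $\Phi(z)=|z|^2$ gives \eqref{eq:energy}.
\end{proof}

\section{Auxiliary Results for Convergence Analysis}

\subsection{Nonconvergence below the threshold}

We use the center-stable manifold theorem in the following form.

\begin{theorem}[{\citealp[Theorem~III.7]{shub1987}}]\label{thm:cs}
Let $z$ be a fixed point of a smooth local diffeomorphism of $\mathbb R^d$. Let $E^{cs}$ be the sum of the generalized eigenspaces of its derivative at $z$ for eigenvalues of modulus at most one. There are a neighborhood of $z$ and a $C^1$ embedded disc, with tangent space $E^{cs}$ at $z$, such that every point whose forward orbit stays in the neighborhood lies in the disc.
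\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a rank model with a unique, unstable equilibrium and then perturb it.

\smallskip\noindent\textbf{Step 1: Construction.}
For (a), take $\X=\mathbb Z/N\mathbb Z$, $\alpha=0$ and $v_0=0$. For (b), add an output $\circ$ with score uniform on $[0,v_0]$, and take $\pref=\delta_\circ$. Here $v_0\in(0,1)$ solves $1+v_0+\dots+v_0^{K-1}=1/\beta$, which is possible because $1<1/\beta<K$. In both cases
\begin{equation}\label{eq:v0}
\beta(1-v_0^K)=1-v_0 .
\end{equation}
In Steps 1--3, $x$ ranges over $\mathbb Z/N\mathbb Z$.

Let $\Psi$ be the continuous $N$-periodic function with mean zero whose slope is $1-1/N$ on $(0,1)$ and $-1/N$ on $(1,N)$. Then $\sum_x\Psi(\cdot-x)=0$. Fix a smooth $\chi$ with compact support in $(v_0,1)$ and $0\le\chi<1$. We can make
\[
m=\frac1{1-v_0^K}\int g'\chi^2\,dv
\]
as close to $1$ as we wish. For small $\delta>0$, define
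\[
\Pi_x(v)=\frac{(v-v_0)_+}{N}+\delta v\chi(v)\bigl[\Psi(\delta^{-1}\log v-x)-\theta_x\bigr],
\]
where $\theta_x$ is the mean of $\Psi(\delta^{-1}\log v-x)$ under the weight $v\chi(v) g''(v)\,dv$. Note that $\sum_x\theta_x=0$.

We will use periodic averaging. If $P$ is bounded, measurable and periodic with mean $\langle P\rangle$, and $k$ is continuous with compact support in $(0,1)$, then
\begin{equation}\label{eq:avg}
\int k(v)P(\delta^{-1}\log v)\,dv\longrightarrow\langle P\rangle\int k(v)\,dv\qquad(\delta\to0).
\end{equation}
In particular $\theta_x\to0$. Almost everywhere on $(v_0,1)$,
\[
\Pi_x'(v)=\frac1N+\chi(v)\Psi'(\delta^{-1}\log v-x)+O(\delta),
\]
which is positive for small $\delta$ because $\max\chi<1$. Put $p_*(x)=(1-v_0)/N$, $p_*(\circ)=v_0$ and $F_x=\Pi_x/p_*(x)$. Then $F_{p_*}(v)=v$. Integration by parts and the choice of $\theta_x$ give $\int g'\,d\Pi_x=(1-v_0^K)/N$. By \eqref{eq:v0}, $\beta H_{p_*}(x)=1$ and $\alpha+\beta v_0^K=v_0$. So $p_*$ is a positive fixed point, with $h(x)=1$.

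\smallskip\noindent\textbf{Step 2: An unstable eigenvalue.}
Let $\mathcal E=\{y:\ y(\circ)=0,\ \sum_xy(x)=0\}$. In case (a) this is the whole tangent space. In case (b), the mass of $\circ$ evolves on its own by $s\mapsto\alpha+\beta s^K$. So $\mathcal E$ is $J$-invariant, and the one remaining eigenvalue is $\beta g'(v_0)\ne0$.

For $y\in\mathcal E$, let $P_y=\sum_xy(x)\Psi(\cdot-x)$. This periodic function has mean zero and slope $y(x)$ on $(x,x+1)$. Uniformly over bounded $y$,
\[
Z(v)=n\delta\,\chi(v)\bigl[P_y(\delta^{-1}\log v)+o(1)\bigr].
\]
By \eqref{eq:J} and \eqref{eq:avg}, on $\mathcal E$ we have
\[
J=I+n\delta\,\bigl(mB+o(1)\bigr),\qquad (By)(x)=\int_x^{x+1}P_y(s)\,ds .
\]
In particular $J$ is invertible for small $\delta$.

Take $y(x)=\omega^x$, where $\omega=e^{2\pi ij/N}$ and $1\le j<N$. Then $P_y(x+s)=\omega^x\bigl((\omega-1)^{-1}+s\bigr)$ for $0\le s\le1$. Hence
\[
By=-\frac i2\cot\frac{\pi j}{N}\;y,\qquad \langle|P_y|^2\rangle=\frac14\cot^2\frac{\pi j}N+\frac1{12}.
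\]
These $N-1$ eigenvalues of $B$ are distinct. So $J$ has an eigenvector $y\in\mathcal E$ converging to $(e^{2\pi ix/N})_x$, whose eigenvalue $1+\mu$ satisfies $\mu/(n\delta)\to-\frac i2m\cot(\pi/N)$. For this vector $\E[Z\mid X]=\mu y$, so \eqref{eq:energy} gives
\[
2\re\mu=-\frac{n-1}{n}\,\frac{\E|Z|^2}{\E|y|^2}.
\]
Using $\E|y|^2\to1-v_0^K$ and \eqref{eq:avg}, we obtain
\[
\frac{|1+\mu|^2-1}{(n\delta)^2}\longrightarrow\frac{m^2}4\cot^2\frac\pi N-\frac{n-1}{n}\,m\Bigl(\frac14\cot^2\frac\pi N+\frac1{12}\Bigr).
\]
At $m=1$ the limit equals $\bigl(3\cot^2(\pi/N)-(K-2)\bigr)/(12n)$, which is positive by \eqref{eq:cot}. Fix $m$ close to $1$ and then $\delta$ small. Then $|1+\mu|>1$.

\smallskip\noindent\textbf{Step 3: Uniqueness of the equilibrium.}
Any equilibrium $p$ has $F_p=F_{p_*}$ by Lemma~\ref{lem:mono}. In case (b), this identity on $[0,v_0]$ gives $p(\circ)=v_0$. So in both cases $y=p/p_*-1$ lies in $\mathcal E$ and has $Y\equiv0$. For small $\delta$ this forces $P_y$ to be constant on a full period. Hence $y=0$.

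\smallskip\noindent\textbf{Step 4: Perturbation.}
By Lemma~\ref{lem:rank}, replace the kernel by a nearby one of the form \eqref{eq:H}. In case (a), allow any small $\alpha$ and any $\pref$. In case (b), take a positive $\pref$ close to $\delta_\circ$. The conditions defining an equilibrium are closed in $p$ and the parameters. By Step 3 and compactness, all equilibria of the perturbed map are close to $p_*$. If the perturbation is small enough, they are positive and linearly unstable, and $DT$ is invertible there and at $p_*$.

Suppose $p_0$ is positive and $p_t\to p$. Then $p$ is a fixed point, and all $p_t$ are positive. If $\beta H_p(x)>1$ for some output $x$, then $p_t(x)$ eventually grows geometrically, which is impossible. So $p$ is an equilibrium.

We finish with the argument of \citet{lee2016}. Cover the compact set of equilibria by finitely many neighborhoods from Theorem~\ref{thm:cs}. The associated discs have positive codimension, and every convergent positive trajectory enters one of them. The map $T$ is polynomial and $\det DT\not\equiv0$. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. The initial points of convergent trajectories thus lie in a countable union of null sets.
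\end{proof}

\subsection{Local convergence above the threshold}

\begin{proof}[Proof of Lemma~\ref{lem:polygon}]
All implied constants in this proof are absolute. The hypothesis remains true when $N$ is increased, so we may assume that $N$ exceeds a large absolute constant. We may also assume $Z\not\equiv0$. Put $\sigma^2=\E|Z-\mu y|^2/\E|Z|^2$. It suffices to prove
\begin{equation}\label{eq:goal}
\sigma^2\ge\frac{\pi^2}{3N^2}-O(N^{-4}).
\end{equation}
Since $\pi^2/3<4$, we may assume $\sigma\le2/N$.

Define the tilted expectation $\Et[\,\cdot\,]=\E[|Z|^2\,\cdot\,]/\E|Z|^2$. On $\{Z\ne0\}$ write
\[
Z=e^{\rho+i\vartheta},\qquad \frac{\mu y}{Z}=1+\xi,\qquad\text{so that}\quad\Et|\xi|^2\le\sigma^2 .
\]
Let $f(\rho,\vartheta)$ be real, $C^1$, $2\pi$-periodic in $\vartheta$, and bounded with bounded gradient. Then $\Phi(z)=|z|^2f$ is $C^1$, with $\nabla\Phi(0)=0$ and
\[
\nabla\Phi(z)\cdot w=|z|^2\re\bigl[(2f+f_\rho-if_\vartheta)\,w/z\bigr].
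\]
Put $a=|\mu|/n$ and $u=|\mu|/\mu=u_1+iu_2$. Multiplying \eqref{eq:stein} by $a/\E|Z|^2$ gives
\begin{equation}\label{eq:polar}
\bigl((K-2)a+2u_1\bigr)\Et f+(u_1-a)\,\Et f_\rho+u_2\,\Et f_\vartheta=-\re\Et\bigl[(2f+f_\rho-if_\vartheta)\,u\xi\bigr].
\end{equation}

\smallskip\noindent\textbf{Step 1: $\mu$ is almost purely imaginary.}
Taking $f=1$ gives $|(K-2)a+2u_1|\le2\sigma$. Next let $\mathcal R=\{\log|\mu y(x)|:y(x)\ne0\}$, and choose $f=f(\rho)$ with
\[
f'(\rho)=\Bigl(1-\frac N{16}\operatorname{dist}(\rho,\mathcal R)\Bigr)_+,\qquad \Et f=0 .
\]
Since $|\mathcal R|\le N$, we have $\int f'\le16$ and hence $|f|\le16$. The event $|\xi|\le4/N$ has tilted probability at least $3/4$. On this event, $\operatorname{dist}(\rho,\mathcal R)\le\bigl|\log|1+\xi|\bigr|\le8/N$. So $\Et f'\ge3/8$, and \eqref{eq:polar} gives $|u_1-a|\le\frac83\cdot33\,\sigma=88\sigma$. Now
\[
Ku_1=\bigl((K-2)a+2u_1\bigr)+(K-2)(u_1-a),
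\]
so $|u_1|\le88\sigma$. As $|u|=1$, it follows that
\begin{equation}\label{eq:imag}
u/u_2=i+O(1/N).
\end{equation}

\smallskip\noindent\textbf{Step 2: An angular test function.}
Choose a set $\Theta$ of exactly $N$ points of $\mathbb R/2\pi\mathbb Z$ that contains the arguments of all nonzero $\mu y(x)$. Define
\[
d(\vartheta)=\min\Bigl\{\operatorname{dist}(\vartheta,\Theta),\frac{2\pi}N\Bigr\},\qquad \bar D=\frac1{2\pi}\int_0^{2\pi}d(\vartheta)^2\,d\vartheta .
\]
Now take the periodic function $f=f(\vartheta)$ with $f'=\bar D-d^2$ and $\Et f=0$. Then $\|f'\|_\infty\le4\pi^2/N^2$. Dividing \eqref{eq:polar} by $u_2$ and using \eqref{eq:imag} gives
\begin{equation}\label{eq:ang}
\Et\bigl[f'(1+\re\xi)\bigr]=O\bigl(\|f\|_\infty/N+N^{-4}\bigr).
\end{equation}
The number $1+\xi$ is either zero or makes an angle at least $d(\vartheta)$ with the positive real axis. Therefore, pointwise,
\begin{align*}
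|\xi|^2+f'\re\xi&=\bigl|(1+\xi)-(1-f'/2)\bigr|^2-f'^2/4\\
&\ge(1-f'/2)^2\sin^2d-f'^2/4\ \ge\ d^2-O(N^{-4}).
\end{align*}
Add $f'=\bar D-d^2$ to both sides and take $\Et$. By \eqref{eq:ang},
\begin{equation}\label{eq:almost}
\sigma^2\ge\bar D-O\bigl(\|f\|_\infty/N+N^{-4}\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 3: Uneven spacing does not help.}
Let the arcs between consecutive points of $\Theta$ have lengths $2\pi t_j/N$, so that $\sum_jt_j=N$. Define $R$ by
\[
\int_0^t\min\{s,2\}^2\,ds=\frac13+(t-1)+R(t).
\]
Then $R(t)=(t-1)^2(t+2)/3$ for $t\le2$, and $R(t)=3t-14/3$ for $t\ge2$. In particular $R(t)\ge\frac23\min\{(t-1)^2,|t-1|\}$. The integral of $d^2$ over arc $j$ is $2(\pi/N)^3\bigl(\frac13+t_j-1+R(t_j)\bigr)$. With $\bar R=N^{-1}\sum_jR(t_j)$, this gives
\[
\bar D=\frac{\pi^2}{N^2}\Bigl(\frac13+\bar R\Bigr).
\]
Since $\bar D\le4\pi^2/N^2$, we have $\bar R\le4$. The lower bound on $R$ and the Cauchy--Schwarz inequality then give $N^{-1}\sum_j|t_j-1|=O(\bar R^{1/2})$.

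The increment of $f$ across arc $j$ is
\[
2(\pi/N)^3\Bigl(t_j\bar R-R(t_j)-\frac23(t_j-1)\Bigr).
\]
The absolute values of these increments sum to $O(\bar R^{1/2}N^{-2})$. Within arc $j$, the function $f$ varies by $O(t_jN^{-3})=O(N^{-3}+\bar R^{1/2}N^{-2})$. Because $\Et f=0$, we conclude that $\|f\|_\infty=O(N^{-3}+\bar R^{1/2}N^{-2})$. Now \eqref{eq:almost} becomes
\[
\sigma^2\ge\frac{\pi^2}{3N^2}+\frac{\pi^2\bar R}{N^2}-O\Bigl(\frac{\bar R^{1/2}}{N^3}\Bigr)-O(N^{-4}).
\]
Minimizing over $\bar R\ge0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The fixed point is unique by Lemmas~\ref{lem:rank} and~\ref{lem:mono}, and $0<h(x)<1$ for all $x$. Suppose $Jy=\lambda y$ with $y\ne0$ and $|\lambda|\ge1$, and put $\mu=\lambda-1$. By \eqref{eq:J}, $\E[y+Z\mid X]=\lambda y/h(X)$. Together with \eqref{eq:energy}, this gives
\begin{align*}
\E|Z-\mu y|^2&=\E|(y+Z)-\lambda y|^2\\
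&=\E|y|^2+\frac1n\E|Z|^2-|\lambda|^2\,\E\Bigl[\Bigl(\frac2{h(X)}-1\Bigr)|y|^2\Bigr]<\frac1n\E|Z|^2 .
\end{align*}
In particular $Z\not\equiv0$ and $\mu\ne0$. Lemma~\ref{lem:polygon} now gives $n<3N^2/\pi^2+C_1$, contrary to the hypothesis. So $J$ has spectral radius below one, and $T$ is a contraction near $p_*$ in a suitable norm.
\end{proof}

\subsection{Failure of global convergence at every pool size}

We follow the trajectory in logarithmic coordinates, as is usual for heteroclinic cycles \citep{hofbauer1998}. Consider a kernel $H$ that is continuous and strictly positive on $\Prob$. Let $S\subset\X$ have at least two elements. We say that a distribution $m$ supported in $S$ \emph{dominates} $S$ if
\begin{equation}\label{eq:dom}
\sum_xm(x)\log H_p(x)>0\qquad\text{for every }p\ne m\text{ supported in }S .
\end{equation}
Given depths $\ell_x>0$ and a large $L$, define $\alpha$ and $\pref$ by
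\begin{equation}\label{eq:floor}
\alpha\,\pref(x)=e^{-L\ell_x}.
\end{equation}
The reference then acts as a floor at $-\ell_x$ for $L^{-1}\log p_t(x)$.

\begin{lemma}[One phase]\label{lem:phase}
Let $L\to\infty$ along a sequence, with initial points such that $L^{-1}\log p_0(x)\to U_x\ge-\ell_x$. Suppose that $m$ dominates $S$, that $U_x=0$ on the support of $m$, and that $U_x<0$ for $x\notin S$. Put
\[
U_x(\tau)=\max\{-\ell_x,\ U_x+\tau\log H_m(x)\}.
\]
Let $\bar\tau<\infty$ be such that $U_x(\tau)<0$ for all $x\notin S$ and $\tau<\bar\tau$. Then $L^{-1}\log p_{\lfloor L\tau\rfloor}(x)\to U_x(\tau)$ for all $x$ and all $\tau\in[0,\bar\tau]$.
\end{lemma}

\begin{proof}
Let $b_t(x)=\sum_{s<t}\log(\beta H_{p_s}(x))$. Iterating \eqref{eq:T} gives
\[
p_t(x)=p_0(x)e^{b_t(x)}+e^{-L\ell_x}\sum_{s=1}^te^{b_t(x)-b_s(x)} .
\]
The increments of $b_t$ are bounded. So every subsequence has a further subsequence along which $L^{-1}b_{\lfloor L\tau\rfloor}(x)$ converges uniformly on $[0,\bar\tau]$ to a Lipschitz function $B_x(\tau)$. Along it, $L^{-1}\log p_{\lfloor L\tau\rfloor}(x)$ converges uniformly to
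\[
\widetilde U_x(\tau)=\max\Bigl\{U_x+B_x(\tau),\ -\ell_x+\max_{s\le\tau}\bigl(B_x(\tau)-B_x(s)\bigr)\Bigr\}\le0 .
\]
Let $\tau'>0$ be the first time at which $\widetilde U_x=0$ for some $x\notin S$, or $\bar\tau$ if there is none.

Fix $\tau\in(0,\tau')$, and let $\nu$ be a weak limit point of the empirical measures of $(p_s)_{s<L\tau}$. Then $\nu$ is carried by distributions supported in $S$. Since $\beta\to1$, we have $B_x(\tau)=\tau\int\log H_p(x)\,\nu(dp)$. On the support of $m$, $B_x(\tau)\le\widetilde U_x(\tau)\le0$. So the left side of \eqref{eq:dom} has nonpositive $\nu$-integral. It is positive away from $m$ and, by continuity, nonnegative at $m$. Hence $\nu$ is the point mass at $m$.

Thus $B_x(\tau)=\tau\log H_m(x)$ and $\widetilde U_x(\tau)=U_x(\tau)$ on $[0,\tau']$. The definition of $\bar\tau$ now forces $\tau'=\bar\tau$. The limit does not depend on the subsequence, which proves the lemma.
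\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
\textbf{Step 1: The pair $\pm$.}
Choose a smooth $\Gamma$ with compact support in $(0,1)$ such that
\begin{equation}\label{eq:Gamma}
|\Gamma'|<1,\qquad|\Gamma|\le\frac1{4K},\qquad\int g'\Gamma'\,dv=0,\qquad I:=\int g'\,\Gamma'^2\,dv>\frac{n-1}n .
\end{equation}
For instance, take $\Gamma(v)=\delta\chi(v)\bigl(P(v/\delta)-\theta\bigr)$ with $\delta$ small. Here $P$ is a smoothed triangle wave with $|P'|\le1$ and $\langle P'^2\rangle$ near $1$. The smooth cutoff $0\le\chi<1$ has $\int g'\chi^2$ near $1$, and $\theta$ is chosen so that $\int g''\Gamma=0$. Put
\[
\zeta(v)=v\Gamma'(v),\qquad \kappa=\frac14\Bigl(\frac{nI}{n-1}-1\Bigr)\in\Bigl(0,\frac14\Bigr),
\]
and
\[
\Lambda_1(D,s)=\int g'(v+D\Gamma+s\zeta)\,d\Gamma,\qquad \Lambda_2(D,s)=\int g'(v+D\Gamma+s\zeta)\,d\zeta .
\]
Both polynomials vanish at the origin, by \eqref{eq:Gamma} and $vg''=ng'$. Moreover $\int g''\zeta\,d\Gamma=nI$ and $\int g''\zeta\,d\zeta=-\frac12\int g'''\zeta^2\,dv=-\frac12n(n-1)I$. So
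\begin{equation}\label{eq:Lambda}
\Lambda_1(0,s)=nIs+O(s^2),\qquad\Lambda_2(0,s)=-\tfrac12n(n-1)Is+O(s^2).
\end{equation}
Write $\Lambda(D)=\Lambda_1(D,0)$. As in Lemma~\ref{lem:mono}(a), $\Lambda'(D)=-\frac12\int g'''(F)\Gamma^2\,dF$ with $F=v+D\Gamma$. Hence $-1<\Lambda'<0$ on $[-1,1]$.

\smallskip\noindent\textbf{Step 2: A weak cyclic game.}
We realize the antisymmetric matrix
\[
A=\begin{pmatrix}0&-1&-2&\kappa\\1&0&-1&-\kappa\\2&1&0&-\kappa\\-\kappa&\kappa&\kappa&0\end{pmatrix}
\]
by perturbing the uniform law, in the spirit of dice that realize a given tournament \citep{akin2021}. The index $4$ stands for both $+$ and $-$. Let $\varphi$ be smooth, with $\int g''\varphi^2=1$ and with compact support in $(0,1)$ disjoint from that of $\Gamma$. For $1\le x\le4$, set
\[
W_x(v)=\frac\eta k\,\varphi(v)\Bigl[\cos(x\omega v)+\sum_{j=1}^4\frac{A_{xj}}j\sin(j\omega v)\Bigr],\qquad\omega=\frac{k^2}\eta .
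\]
Fix $k>0$ so small that $|W_x'|<1$ for all small $\eta>0$. From now on, implied constants may depend on everything chosen so far except $\eta$. Integration by parts in the oscillating terms gives
\[
\int g''W_x\,dv=O(\eta^2),\qquad\int g''W_jW_x'\,dv=\frac\eta2(A_{xj}-A_{jx})+O(\eta^2)=\eta A_{xj}+O(\eta^2).
\]
For $p\in\Prob$, let $\bar p=\bigl(p(1),p(2),p(3),p(+)+p(-)\bigr)$. By Taylor's theorem, uniformly in $p$,
\begin{equation}\label{eq:G}
G_p(x):=\int g'\Bigl(v+\sum_j\bar p_jW_j\Bigr)dW_x=\eta\,(A\bar p)_x+O(\eta^2).
\end{equation}

Define $c>0$ by $n(n-1)Ic^2=\eta$. Our rank model on $[0,1]$ is
\[
F_1=v+W_1,\qquad F_2=v+W_2+c\zeta,\qquad F_3=v+W_3,\qquad F_\pm=v+W_4\pm\Gamma .
\]
For small $\eta$ these are distribution functions within $1/(4K)$ of $v$. Since $H_p(x)-1=-\int(F_x-F_p)\,d\bigl(g'(F_p)\bigr)$, we have $|H_p(x)-1|\le1/2$. Put $f_p(x)=\int g'(F_p)\,d(F_x-v)$ and $D=p(+)-p(-)$. Then
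\begin{equation}\label{eq:Hf}
\begin{gathered}
H_p(x)=1+f_p(x)-\sum_zp(z)f_p(z),\qquad f_p(1)=G_p(1),\qquad f_p(3)=G_p(3),\\
f_p(2)=G_p(2)+c\,\Lambda_2(D,cp(2)),\qquad f_p(\pm)=G_p(4)\pm\Lambda_1(D,cp(2)).
\end{gathered}
\end{equation}

\smallskip\noindent\textbf{Step 3: Five dominating distributions.}
We use \eqref{eq:Lambda}--\eqref{eq:Hf} with $\eta$ small. In each item, $p$ is supported in $S_i$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $m_1=\delta_1$ dominates $S_1=\{1,+,-\}$, because
\[
H_p(1)-1=(1-p(1))\bigl(\kappa\eta+O(\eta^2)\bigr)-D\Lambda(D)\qquad\text{and}\qquad D\Lambda(D)\le0 .
\]
\item $m_2=\delta_2$ dominates $S_2=\{1,2\}$, because $H_p(2)-1=p(1)\,\eta\,\bigl(1-p(2)/2+O(c)\bigr)$.
\item $m_3=\delta_3$ dominates $S_3=\{2,3\}$, because $H_p(3)-1=p(2)\,\eta\,\bigl(1+p(2)/2+O(c)\bigr)$.
\item On $S_4=\{3,+\}$, write $s=p(+)$ and
\[
\psi(s)=H_p(+)-H_p(3)=\Lambda(s)+\kappa\eta+O(\eta^2).
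\]
Lemma~\ref{lem:mono}(a) and $|F_+-F_3|\le1/(2K)$ give $-1<\psi'<0$ on $(0,1)$. So $\psi$ has a unique root $s_*\in(0,1)$, and $s_*=O(\eta)$. We claim that $m_4=(1-s_*)\delta_3+s_*\delta_+$ dominates $S_4$. For $s\notin\{0,s_*,1\}$, the curated weight $s'=sH_p(+)=s+s(1-s)\psi(s)$ lies strictly between $s$ and $s_*$. The left side of \eqref{eq:dom} is the change of $s_*\log s+(1-s_*)\log(1-s)$ from $s$ to $s'$, so it is positive. At $s=0$ and $s=1$, the present output has kernel value $1$ and the absent one has a larger value.
\item $m_5=(\delta_++\delta_-)/2$ dominates $S_5=\{3,+,-\}$. Here
\[
H_p(\pm)=1+w\pm\Lambda(D),\qquad w=|D\Lambda(D)|+p(3)\bigl(\kappa\eta+O(\eta^2)\bigr).
\]
Since $\Lambda(D)^2\le|D\Lambda(D)|\le w$, we get $H_p(+)H_p(-)\ge1+w$. Also $w>0$ unless $p=m_5$.
\end{enumerate}

The growth rates $\gamma_i(x)=\eta^{-1}\log H_{m_i}(x)$ are as follows.
\[
\begin{array}{c|ccccc|c}
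 & 1&2&3&+&-&\text{error}\\\hline
m_1&0&1&2&-\kappa&-\kappa&O(\eta)\\
m_2&-1/2&0&3/2&-\kappa+R&-\kappa-R&O(c)\\
m_3&-2&-1&0&\kappa&\kappa&O(\eta)\\
m_4&-2&-1+O(c)&0&0&2\kappa&O(\eta)\\
m_5&\kappa&-\kappa&-\kappa&0&0&O(\eta)
\end{array}
\]
The zeros are exact, and $R:=(\gamma_2(+)-\gamma_2(-))/2$. Rows 1, 3 and 5 are columns of $A$. Row 4 uses $s_*=O(\eta)$ and $\Lambda(s_*)=-\kappa\eta+O(\eta^2)$. In row 2 we have $c\Lambda_2(0,c)=-\eta/2+O(c^3)$, which adds $1/2$ to the rates of outputs $1$ and $3$. Also
\[
H_{m_2}(\pm)=1\pm\Lambda_1(0,c)+\eta\bigl(\kappa+\tfrac12\bigr)+O(c^3),\qquad\tfrac12\Lambda_1(0,c)^2=\eta\bigl(\tfrac12+2\kappa\bigr)+O(c^3).
\]
So the average of $\gamma_2(+)$ and $\gamma_2(-)$ is $-\kappa+O(c)$, and $R$ is positive of exact order $1/c$.

\smallskip\noindent\textbf{Step 4: A closed path in logarithmic coordinates.}
Put $\tau_2=\kappa/(2R)$. This has exact order $\sqrt\eta$, so $c\tau_2=O(\eta)$. Choose the depths
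\[
\ell_1=3,\qquad\ell_2=\gamma_1(2),\qquad\ell_3=\gamma_1(3)+\tau_2\gamma_2(3)=2+\tfrac32\tau_2+O(\eta),\qquad\ell_\pm=\tfrac12 .
\]
Start from $U^0=(0,-\ell_2,-\ell_3,0,0)$ and apply Lemma~\ref{lem:phase} with $(m_i,S_i)$ for $i=1,\dots,5$ in turn. Measure time in units of $L/\eta$ rounds, so that the slopes are the $\gamma_i$.
\begin{enumerate}[label=\textit{Phase \arabic*.},leftmargin=*]
\item Output $2$ reaches $0$ after time $1$. Then $U_3=-\tau_2\gamma_2(3)<0$ and $U_\pm=-\kappa+O(\eta)$.
\item Output $3$ reaches $0$ after time $\tau_2$. Then $U_1=-\tau_2/2+O(\eta)$ and $U_\pm=-\kappa(1+\tau_2)\pm\kappa/2+O(\eta)$. Both $U_\pm$ lie in $(-\frac12,0)$, because $\kappa<1/4$.
\item Output $+$ reaches $0$ after time $\frac12+\tau_2+O(\eta)$. Then $U_-=-\kappa+O(\eta)$.
\item Output $-$ reaches $0$ after time $\frac12+O(\eta)$. Then $U_1=-2-\frac52\tau_2+O(\eta)>-\ell_1$.
\item Output $1$ reaches $0$ after time $(2+\frac52\tau_2)/\kappa+O(\eta)$. Without their floors, $U_2$ and $U_3$ would each fall by $2+\frac52\tau_2+O(\eta)$ during this phase.
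\end{enumerate}
In each phase, the named output is the only one outside $S_i$ to reach $0$, and the hypotheses of Lemma~\ref{lem:phase} hold for the next phase. The fall in Phase 5 exceeds $\ell_3$ by $\tau_2+O(\eta)>0$, and $\ell_3>\ell_2$. So outputs $2$ and $3$ reach their floors strictly before that phase ends, and the path returns exactly to $U^0$. We now fix $\eta$.

\smallskip\noindent\textbf{Step 5: A trapping set.}
Let $U^*$ be the point halfway through Phase 1. Its only zero coordinate is the first, and no coordinate is at its floor. The phase durations depend continuously on the starting point, and the comparisons in Step 4 are strict. So there is $\sigma_0>0$ with the following property. From any $U$ with $\max_xU_x=0$ and $\|U-U^*\|_\infty\le\sigma_0$, the path runs through the same five phases, arrives exactly at $U^0$, and then reaches $U^*$. On the way, each of the outputs $1,2,3$ is at some time the only one with zero coordinate.

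By \eqref{eq:floor}, $L^{-1}\log\pref(x)\to\frac12-\ell_x$. Apply Lemma~\ref{lem:phase} with $(m_5,S_5)$ to this starting point. While $U_1$ rises from $-5/2$ to $0$, outputs $2$ and $3$ reach their floors. So this path also arrives at $U^0$ and then at $U^*$.

Let $\mathcal C_L=\{p\in\Prob:\|L^{-1}\log p-U^*\|_\infty\le\sigma_0\}$, and let $\mathcal O_L$ be the open subset defined by strict inequality. For all large $L$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the trajectory from $\pref$ enters $\mathcal O_L$;
\item the trajectory from each $p\in\mathcal C_L$ visits each of the sets $\{p':p'(x)>1-\sigma\}$, $x=1,2,3$, and afterwards enters $\mathcal O_L$.
\end{enumerate}
Statement (i) follows from the previous paragraph. If (ii) failed along a sequence $L\to\infty$, we could pass to a subsequence on which $L^{-1}\log p$ converges, and Lemma~\ref{lem:phase} would give a contradiction.

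Every sufficiently small $\alpha>0$ equals $\sum_xe^{-L\ell_x}$ for such an $L$. Fix that $L$. For each initial point, (i) and (ii) are witnessed by finitely many strict inequalities on finitely many iterates. Since $\mathcal C_L$ is compact, both persist under small changes in the coefficients of $H$, and (i) persists for initial points near $\pref$. By Lemma~\ref{lem:rank}, they therefore hold for a bounded noise field with the prescribed $r$ and $Q$. Applying (i) once and (ii) repeatedly proves the theorem.
\end{proof}

\section{Stability Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Let $T_{\Delta r}$ be the update under the reward $r+\Delta r$. It is jointly smooth in $(p,\Delta r)$, because all derivatives of the softmax function are bounded.

(a) By Theorem~\ref{thm:upper}, $T_0$ contracts a ball around $p_*$ by a factor $\rho<1$ in some norm. Also $\|T_{\Delta r}p-T_0p\|\le C\|\Delta r\|_\infty$ for a constant $C$. For small $\Delta r$, induction shows that the perturbed trajectory stays in the ball and satisfies $\|p_{t,\Delta r}-p_*\|\le C\|\Delta r\|_\infty/(1-\rho)$.

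(b) Let $B$ be the derivative of $T_{\Delta r}p_*$ with respect to $\Delta r$ at $0$. Let $s\in\Prob$ be the conditional law of the curated output, given a pool drawn from $p_*$ and its noise. Then $B=\beta\,\E[\operatorname{diag}(s)-ss^{\top}]$, so $f^\top Bf=\beta\,\E\operatorname{Var}_s(f)$. Any two outputs share a pool with positive probability, so this vanishes only for constant $f$. As $B$ is symmetric, its range is the whole tangent space of $\Prob$.

The map $(p,\Delta r)\mapsto(T_{\Delta r}p,\Delta r)$ fixes $(p_*,0)$. Its derivative there is $(w,f)\mapsto(DT(p_*)w+Bf,\,f)$, which is invertible. Suppose the limit superior in (b) is zero. Then $(p_*,\Delta r)$ lies in the disc of Theorem~\ref{thm:cs} for all small $\Delta r$, so $(0,f)\in E^{cs}$ for every $f$. By invariance of $E^{cs}$, it also contains $(Bf,f)$, and hence $(Bf,0)$. Thus $E^{cs}$ is the whole space, which contradicts the linear instability of $p_*$.
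\end{proof}

\end{document}
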